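# Dimension or Low Probability? A Lower Bound Polynomial in the Dimension for Black-Box Gaussian Integration and Sampling over Convex Bodies

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fu and Wang (2002) argued that the real obstacle to Monte Carlo integration is low probability rather than dimension. We determine, up to polynomial equivalence, how the two interact for convex events under a standard normal distribution. Let $K=\{V\le 0\}\subset\mathbb R^k$ contain the unit ball and have probability at least $p$, where the convex function $V$ is accessible only through its values. For every $\varepsilon\in(0,1)$ there is $c>0$ such that, for large $k$ and $1/p$, any randomized adaptive method needs $\min\{k^c,p^{-(1-\varepsilon)}\}$ evaluations in the worst case to estimate the probability of $K$ within a factor of 10. The same holds for drawing one observation from the truncated normal distribution with total variation error $1/2$. With known upper bounds, the optimal cost is therefore $\min\{k,1/p\}^{\Theta(1)}$. In particular, a power of the dimension is necessary already for convex events of probability $1/k$. Our exponent $c$ is very small.

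**Keywords:** Gaussian volume, rare event simulation, truncated normal distribution, query complexity, dimension-free methods, Poisson cascade

**AMS Subject Classification:** Primary 65C05, 68Q17, Secondary 52A23, 60G55, 60G70

## 1. Introduction

Let $\gamma$ be the standard normal distribution on $\mathbb R^k$. Let $V:\mathbb R^k\to\mathbb R$ be convex, and suppose that $K=\{V\le0\}$ contains the unit ball and satisfies $\gamma(K)\ge p$. We study two tasks.

1. *Integration:* return a number that lies within a factor of 10 of $\gamma(K)$ with probability at least $2/3$.
2. *Sampling:* return a point whose law is within total variation distance $1/2$ of $\gamma(\cdot\mid K)$.

A method may evaluate $V$ exactly at points chosen adaptively and at random. All other computation is free. For either task, let $N(k,p)$ be the least number of evaluations that suffices for every such $V$.

The random discretization method of Fu and Wang (2002) evaluates the target on a pool of independent points and resamples from the pool. With a normal pool it solves both tasks in $O(1/p)$ evaluations, whatever the dimension. Their Section 6 discusses small normal probabilities of convex regions and attributes the difficulty chiefly to the size of $p$, not to $k$.

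Much later work has tried to remove the factor $1/p$ while staying dimension-free. Subset simulation (Au and Beck, 2001) and nested sampling (Skilling, 2006) pass through only $O(\log(1/p))$ contours. There are also Markov chains for Gaussian priors whose mixing is dimension-free under regularity conditions (Hairer, Stuart and Vollmer, 2014).

Without a shape constraint, simple Monte Carlo cannot be improved (Mathé and Novak, 2007), because the mass can be hidden anywhere. A convex event containing a known ball has no hidden component, and its dilations form ready-made convex contours. In this case Cousins and Vempala (2018, Theorems 1.3 and 1.4) solve both tasks with $O(k^3\log^4k)$ membership tests, whatever the value of $p$. One might therefore hope to be cheap in both parameters at once.

We show that this is impossible. For every $\varepsilon\in(0,1)$ there is $c>0$ such that, for all large $k$ and $1/p$,
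$$\min\{k^{c},\,p^{-(1-\varepsilon)}\}\ \le\ N(k,p)\ \le\ C\min\{k^3\log^4k,\ 1/p\}.\tag{1}$$
The left inequality is the result of this paper.

The closest earlier bounds are the nearly quadratic ones of Rademacher and Vempala (2008) for volume and Vempala (2026) for linear optimization. They do not require the body to have large Gaussian probability, and we know of no published lower bound for convex $K$ that grows faster than a power of $\log(1/p)$. For smooth, well-conditioned log-concave targets, Chewi et al. (2024) prove bounds logarithmic in $k$, and $k^{o(1)}$ first-order queries suffice (OpenAI, 2026).

Our body is cut out by random constraints at $O(\log k)$ spatial scales. A violated fine constraint hides the coarser ones, and repairing a coarse constraint resets the finer ones, as in the Tower of Hanoi. The main difficulty is that exact finite differences would reveal the slope of a coarse constraint, which could then be repaired by a move too short to reset anything. We prevent this by covering each constraint with a cascade of noise that preserves convexity.

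Several ingredients are borrowed. Random bodies with very many facets appear in Nazarov (2003), and constraints that hide one another in Nemirovsky and Yudin (1983). The noise combines the storm process of Smith (1990) with the cascades of Ruelle (1987). Clustering with a random radius follows Calinescu, Karloff and Rabani (2005).

Section 2 collects Gaussian and Poisson facts, and Section 3 constructs the bodies. Section 4 shows that a noisy constraint hides its slope. Section 5 shows that the costs of the scales multiply. Section 6 proves (1), and Section 7 discusses what remains open.

## 2. Notations and Preliminary Results

Throughout, $C$ denotes absolute constants and $B(x,r)$ is a closed Euclidean ball.

A *node* of scale $t$ is a function
$$\xi(u)=y+t\langle z,u\rangle-t^2|u|^2/2,\qquad (y,z)\in\mathbb R\times\mathbb R^k .$$
Let $\nu_t$ be the measure $e^{-y}dy\,\gamma(dz)$ on nodes. The *coordinates of $\xi$ at $x$* are $y_x=\xi(x)$ and $z_x=z-tx$, so that
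$$\xi(u)=y_x+t\langle z_x,u-x\rangle-t^2|u-x|^2/2.\tag{2}$$
This change of coordinates has Jacobian one and preserves $y+|z|^2/2$. Hence $\nu_t$ has the same form in the coordinates at every $x$. For a bounded nonempty set $S$ it follows that
$$\nu_t\{\sup\nolimits_S\xi>s\}=\Lambda_t(S)e^{-s},\qquad \Lambda_t(S)=\int\sup_{u\in S}e^{t\langle z,u-x\rangle-t^2|u-x|^2/2}\,\gamma(dz),\tag{3}$$
for any $x$. The function $\Lambda_t$ is subadditive and equals one on single points.

We use two standard facts about adaptive observation. Each follows by induction on the number of observations.

**(F1)** Suppose a Poisson process is inspected on successive sets, each chosen from earlier findings and independent randomness. Given the findings, the rest of the process is Poisson, with the original intensity restricted to the uninspected region.

**(F2)** Suppose independent standard normal vectors are observed along successive orthonormal directions chosen in the same way. Then the observed coordinates are independent standard normal variables. Given them, the components orthogonal to these directions are independent and standard normal.

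A finite set $S$ has *size* $X\ge1$ if, for every $r\le1$, it can be covered by at most $e^X/r$ balls of radius $r$.

**LEMMA 1** *Let $S$ have size $X$, let $t\ge1$, and let $Z$ be centered normal with covariance at most $I$. Put $\omega(x,\delta)=\sup\{|\langle Z,u-x\rangle|:u\in (S\cup\{x\})\cap B(x,\delta)\}$. Then for $s\ge0$ and $\delta\le1$:*

1. $\log Ee^{s\omega(x,\delta)}\le Cs\delta\sqrt{X+\log(1/\delta)}+s^2\delta^2/2$.
2. $P\{\sup_{u\in S}[t\langle Z,u-x\rangle-t^2|u-x|^2/8]>C(X+\log t+s)\}\le e^{-s}$.
3. $\log\Lambda_t(S)\le C(X+\log t)$.

**Proof:** Part 1 is Dudley's entropy bound combined with Gaussian concentration (Boucheron, Lugosi and Massart, 2013, Chapters 5 and 13).

Cover $S$ by at most $te^X$ balls $B(x',1/t)$. On one such ball the expression in part 2 is at most $A+1+t\omega(x',1/t)$, where $A=t\langle Z,x'-x\rangle-t^2|x'-x|^2/16$. Since $Ee^{A/8}\le1$, part 1 and a union bound give part 2.

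Finally, (3) gives $\Lambda_t(S\cap B(x',1/t))\le Ee^{t\omega(x',1/t)}$ with $Z\sim\gamma$. Summing over the balls gives part 3. ■

## 3. The Construction

Fix $\eta\le1/20$ with $1/\eta$ an integer, and put
$$\kappa=\eta^2,\qquad J=12/\kappa,\qquad d=\kappa/(4J).$$
Let $n_0\ge J$ be an integer that is sufficiently large in terms of $\eta$. Define $t_0=a_0=1$ and
$$n_{m+1}=n_m^{200},\quad \delta_m=n_{m+1}^{-14}\quad(m\ge0),\qquad t_m=n_m^{20},\quad a_m=n_m^{-4}\quad(m\ge1).$$
Put $\Delta=n_0^2/d$ and $W=4n_0^3/\eta$. Choose $\rho$ so large that
$$2\Delta\rho^{-s/2}\le\delta_0^s\quad\text{and}\quad 2(s+2)\rho^{-s/2}\le\kappa^{s+1}\qquad\text{for all } s\ge1.\tag{4}$$
All these numbers depend only on $\eta$.

Let $l$ be a large integer and $N=\lfloor e^{\eta(1-13\eta)l}\rfloor$. Let $D\ge1$ be the least integer with $n_D\ge N$, and put $T_j=\Delta\rho^j$. We assume
$$\sqrt k\ge30\,W^lT_l^2t_D^2.\tag{5}$$
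Since $t_D\le\max(N,n_0)^{4000}$, this holds whenever $k\ge e^{C_1l}$, for some $C_1=C_1(\eta)$.

### 3.1. Trees

A *tree* has a root, which is a node of scale one at depth $0$. For $1\le m\le D$, the children of each node of depth $m-1$ form an independent Poisson process with intensity $\nu_{t_m}$.

For a node $v$ of depth $m-1$, let
$$G_v(u)=\sup\sum_{i=m}^Da_i\xi_{v_i}(u),$$
where the supremum is over chains $v_m,\dots,v_D$ descending from $v$. Put $G_v=0$ at depth $D$. The *value* of the tree is $H=\xi_{\rm root}+G_{\rm root}$.

**LEMMA 2** *Let $S$ be a fixed bounded nonempty set, and put $\mu_m=\sum_{i=m}^Da_i\log(2\Lambda_{t_i}(S))$. For $v$ of depth $m-1$,*
$$P\{\sup\nolimits_SG_v>\mu_m+a_ms\}\le e^{-s}.$$
*The bound with $m=0$ holds for the supremum of the values of a Poisson family of trees with root intensity at most $\nu_1$.*

**Proof:** We use downward induction. Since $a_{m+1}\le a_m/2$, a child $w$ of $v$ satisfies $E\exp(\sup_SG_w/a_m)\le2e^{\mu_{m+1}/a_m}$. By (3), the expected number of children with $a_m\sup_S\xi_w+\sup_SG_w>x$ is therefore at most
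$$2\Lambda_{t_m}(S)e^{(\mu_{m+1}-x)/a_m}=e^{(\mu_m-x)/a_m}.\qquad■$$

### 3.2. Levels

For each *level* $j=1,\dots,l$, take an independent Poisson family of trees with root intensity $\eta\nu_1$. Let $h_j(u)$ be the supremum of $H(T_ju)$ over this family, and put
$$\Psi(u)=\max\{0,\ Wh_1(u),\ W^2h_2(u),\dots,W^lh_l(u)\}.$$
The point $u$ *passes* level $j$ if $h_j(u)\le\eta$, and *fails* it otherwise. If $u$ fails some level, then $\Psi(u)>\eta W>12$.

### 3.3. Convex Bodies

Let $Y(x)=(k-|x|^2)/(2\sqrt k)$. For $b\in\{0,12\}$, define
$$V_b(x)=\max\{b,\Psi(x/\sqrt k)\}-Y(x),\qquad K_b=\{V_b\le0\}.$$

**LEMMA 3** *There is an absolute constant $c_0>0$ such that, for large $l$, the following hold together with probability at least $0.95$.*

1. *$V_0$ and $V_{12}$ are finite and convex, and $B(0,1)\subset K_{12}\subset K_0\subset B(0,\sqrt k)$.*
2. *$\gamma(K_{12})\ge c_0e^{-\eta(1+\eta)l}$ and $\gamma(K_0)>100\gamma(K_{12})$.*

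**Proof:**

1. By Lemma 2, $\Psi$ is almost surely bounded on bounded sets. It is a supremum of quadratics with Hessians at least $-2W^lT_l^2t_D^2I$. In the variable $u=x/\sqrt k$, the Hessian of $-Y$ is $\sqrt k\,I$. So (5) gives convexity.

   For $S=B(0,T_j/\sqrt k)$, equation (3) and Gaussian concentration give $\log\Lambda_{t_i}(S)\le2t_iT_j$. By Lemma 2, with probability at least $1-le^{-T_l}$ we have $\Psi\le7W^lT_lt_D\le\sqrt k/4$ on $B(0,1/\sqrt k)$. Then $B(0,1)\subset K_{12}$. The other inclusions are immediate.

2. Put $R=\eta Ee^{G_{\rm root}(0)}$. Lemma 2 gives $R\le\eta(1+\eta)$. At any point, trees with value above $s$ have intensity $Re^{-s}$. Hence $\pi:=P\{\Psi(u)=0\}=e^{-lR}$, and for $s\ge0$,
$$P\{\Psi(u)\le s\}=\exp\Big(-R\sum_je^{-s/W^j}\Big)\le\pi e^{s}.$$
Since $\int e^{2Y}d\gamma\le e$, we get $E\gamma(K_{12})\le\pi\int_{Y\ge12}e^Yd\gamma\le\pi e^{-11}$. Thus $\gamma(K_{12})\le0.002\pi$ with probability at least $0.99$.

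   For the lower bounds, let $Z_b=\gamma\{x:Y(x)\ge b,\ \Psi(x/\sqrt k)=0\}\le\gamma(K_b)$. Its mean is $\pi\gamma\{Y\ge b\}$. By the central limit theorem, $\gamma\{Y\ge0\}\ge0.48$ and $\gamma\{Y\ge12\}\ge2c_0$ for large $k$.

   Suppose $|u-u'|\ge1$. The average of a root at $T_ju$ and $T_ju'$ is at most its value at the midpoint minus $T_j^2/8$. By the Cauchy–Schwarz inequality, level-$j$ trees that are positive at both points therefore have intensity at most $Re^{-T_j^2/8}$. Consequently $P\{\Psi(u)=\Psi(u')=0\}\le1.001\pi^2$.

   Two independent normal vectors are closer than $\sqrt k$ with probability at most $e^{-k/16}=o(\pi^2)$. So $\operatorname{Var}Z_b\le0.002(EZ_b)^2$, and each $Z_b$ is at least half its mean with probability at least $0.99$. ■

## 4. A Single Tree

Consider one tree whose root has coordinates $(y,z)$ at the origin, with $y\in[0,n_0]$ fixed and $z\sim\gamma$. A randomized player names at most $n_D$ points in turn and gives each a positive integer *label*. The first point is $0$, with label 1. After naming a point with label 1, the player is told the value of $H$ there. Other points receive no answer.

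Let $S_q$ be the set of points with label at most $q$. Whatever answers are given, the player must obey the following rule.

**(S)** $S_1\subset B(0,n_0^2)$, and each $S_q$ contains at most $n_0^q$ points whose mutual distances exceed $\delta_0^q$.

Since the sets $S_q$ increase with $q$, rule (S) implies that $S_q$ has size $2q\log n_0$.

**THEOREM 1** *If $n_0$ is sufficiently large in terms of $\eta$, then for every $D$, every $k\ge n_D$ and every player, the following hold together with probability at least $1-\eta$.*

1. *$H(u)\ge y-3/n_0$ for all $u\in S_1\cap B(0,\delta_0)$.*
2. *$H(u)\le2qn_0^3-|u|^2/4$ for all $q$ and all $u\in S_q$.*

These bounds do not depend on the number $n_D$ of exact evaluations. The proof occupies the rest of this section.

### 4.1. Discretization

Choose independent radii $r_m$, uniform on $[\delta_m,2\delta_m]$, for $0\le m<D$. The *centers of depth $D$* are the points of $S_1$. When a new center $x$ of depth $m+1$ appears, it is assigned to the earliest center of depth $m$ within distance $r_m$. If there is none, $x$ becomes a center of depth $m$ and is assigned to itself. The centers of depth $m+1$ assigned to one center form a *cell*.

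Each $u\in S_1$ thus has centers $u=c_D(u),c_{D-1}(u),\dots,c_0(u)$, and $|u-c_m(u)|\le4\delta_m$. There are at most $n_m$ centers of depth $m$; for $m<D$ this is (S) with $q=200^m$. Let $E_m$ be the linear span of the current centers of depth $m$, and $P_m$ the orthogonal projection onto it. Then $E_{m-1}\subset E_m$.

Suppose two centers of depth $m$ lie in different cells and are within $n_m^{-17}$ of each other. Of the two centers to which they are assigned, the earlier is within $r_{m-1}$ of exactly one of them. So $r_{m-1}$ is within $n_m^{-17}$ of a distance between centers of depth $m$. Those centers are independent of $r_{m-1}$, so this has probability at most $1/n_m$.

At a cost of $\sum_{m\ge1}1/n_m$ in probability, we may therefore fix the radii and stop the player just before such a pair appears. From now on, for $1\le m\le D$,
$$\text{centers of depth } m \text{ in different cells are more than } n_m^{-17}\text{ apart.}\tag{6}$$

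### 4.2. Exposure

For a chain $v_0,v_1,\dots$ starting at the root, put $\ell_m=\sum_{i\le m}a_i\xi_{v_i}$. This is a quadratic with Hessian $-\sigma_mI$, where $\sigma_m=\sum_{i\le m}a_it_i^2$. On the cell assigned to a center $c$ of depth $m-1$, define the *tilted node*
$$\xi^*_{v_m}(x)=\xi_{v_m}(x)+\langle\nabla\ell_{m-1}(c),x-c\rangle/a_m .$$
With $c_m=c_m(u)$, Taylor's formula gives the exact identity
$$\ell_D(u)=\xi_{v_0}(c_0)+\sum_{m=1}^D\Big(a_m\xi^*_{v_m}(c_m)-\tfrac12\sigma_{m-1}|c_m-c_{m-1}|^2\Big).\tag{7}$$

Put $L_m=2\log n_m$. The root is *exposed*. A depth-$m$ child $w$ of an exposed node is *exposed at* a center $x$ of depth $m$ if $\xi_w^*(x)\ge-L_m$. It is *exposed* if this holds at some center.

A *step* $(v,x)$ finds the children of the exposed node $v$ that are exposed at $x$. After each new point with label 1, we update the spans and carry out all missing steps in a fixed order of increasing depth. Let $x_w$ be the center at which $w$ is first found, and let $(y_w,z_w)$ be the coordinates of $\xi_w$ there. For the root, $x_w=0$.

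Let $A_m$ be the following condition:

*At most $n_m^4$ nodes of depth $m$ are exposed, and every exposed node $w$ of depth at most $m$ has $y_w\le n_m$ and $|P_mz_w|\le n_m$.*

Under $A_m$, for exposed chains and $m\ge1$,
$$|P_m\nabla\ell_{m-1}(c)|\le\sum_{i<m}t_i(n_m+2n_0^2t_i)\le n_m^2 .$$
Tilting adds $\theta=\nabla\ell_{m-1}(c)/(a_mt_m)$ to the second coordinate of a node. So under $A_m$,
$$|P_m\theta|\le n_m^{-14},\qquad|\xi_w^*(x)-\xi_w(x)|\le2n_m^{-8}\quad\text{at all centers } x\text{ of depth }m.\tag{8}$$

We now define *experiment $m$*, for $0\le m\le D$.

- Nodes of depth at most $m$ are those of the true tree.
- Nodes of depth $i>m$ are simulated. Each pair consisting of an exposed parent and a cell receives an independent Poisson process with intensity $\nu_{t_i}$, whose members serve directly as the tilted nodes on that cell.
- At $u$, the player is told the maximum of the right side of (7) over chains in which each $v_i$, $i\ge1$, is exposed at $c_i(u)$. The answer is zero if there is no such chain.
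- The experiment is *aborted* as soon as one of $A_0,\dots,A_m$ fails. This is checked after every update and every step.

Experiment $m$ uses true nodes only through their restrictions to the current $E_m$. Its *record* consists of these restrictions for the exposed nodes, the simulated nodes, and the player's randomness. By (F1) and (F2), the following hold given the record at any time.

**(R)** The vectors $z_w-P_mz_w$ of the exposed true nodes are independent and standard normal on $E_m^\perp$. The undiscovered true children of each exposed node of depth less than $m$, with their subtrees, form a Poisson process. Its intensity is the original one, restricted to nodes that the earlier steps would not have found.

### 4.3. Decoupling

**LEMMA 4** *Experiment $0$ is aborted with probability at most $e^{-n_0}$. For $m\ge1$, consider the joint law of the labeled points, the indicator of abortion, and the true nodes of depth less than $m$. In experiments $m$ and $m-1$, these laws differ by at most $n_m^{-1/2}$ in total variation.*

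**Proof:** Write $n=n_m$. The first claim follows from (F2) and $P\{\chi_n^2>n^2\}\le n^{-3}e^{-n}$.

We first bound the probability that $A_m$ fails in experiment $m$. At depth $1\le i\le m$ there are at most $n_{i-1}^4n_i\le n_i^2$ steps. By (8), the nodes first found in one such step have intensity at most $e^{-y}dy\,\gamma(dz)$ on $y\ge-L_i-0.1$. This measure has mass at most $2n_i^2$. Markov's inequality shows that more than $n^4$ nodes of depth $m$ are exposed with probability at most $2n_{m-1}^4/n$.

Coordinates added as $E_m$ grows are standard normal by (R). Hence each step finds, in expectation, at most $2e^{-n}$ nodes that ever have $y_w>n$ or $|P_mz_w|>n$. The same bound holds for the root. Altogether, $A_m$ fails with probability at most $n^{-0.9}$.

Next condition on the player's randomness and on all true nodes of depth less than $m$. We couple the two experiments one update or step at a time. The aim is to keep equal the restrictions to $E_m$ of the exposed tilted nodes of depth $m$, each tilted for the cell in which it was found. Deeper simulations use the same randomness in both experiments. We give up if $A_m$ fails. The experiments can then differ in three ways.

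1. *Interaction between cells.* Suppose a node has coordinates at a center $x$ satisfying $y_x\le n$ and $|P_mz_x|\le n$. By (6), a center $x'$ in another cell has $t_m|x'-x|\ge n^3$. By (2) and (8), the node is not exposed at $x'$. So a node already found is never exposed in a second cell. For the same reason, earlier steps in other cells remove intensity at most $2e^{-n}$ from the current step.

2. *New nodes.* In a step at $x$, use the coordinates of the tilted node at $x$, restricted to $E_m$. The two intensities on $y\ge-L_m$ are
$$e^{\tau}e^{-y}dy\,\mathcal N(P_m\theta,I)(dz)\qquad\text{and}\qquad e^{-y}dy\,\mathcal N(0,I)(dz),$$
where $|\tau|\le2n^{-8}$. Earlier steps in the same cell restrict both in the same way. By (8), their $L^1$ distance is at most $5n^{-6}$. This also bounds the total variation distance of the two Poisson processes.

3. *New coordinates.* When $E_m$ gains a direction $e$, a node already found receives a coordinate with law $\mathcal N(\langle\theta,e\rangle,1)$ in one experiment and $\mathcal N(0,1)$ in the other. These laws differ by at most $n^{-14}$, and there are at most $n^5$ such coordinates.

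While the coupling holds, the answers (7) agree. It fails with probability at most
$$n^{-0.9}+n^2(2e^{-n}+5n^{-6})+n^{-9}\le n^{-1/2}.\qquad■$$

### 4.4. Recovering the True Answers

**LEMMA 5** *Write $n=n_m$, $t=t_m$ and $L=L_m$. With probability at least $1-n^{-1/2}$, experiment $m$ is either aborted or ends with the following properties for all $q$. Parts 3 and 4 apply when $m\ge1$, to every exposed node $v$ of depth $m-1$.*

1. *Every exposed $w$ of depth $m$ has $\xi_w(u)\le qn^3-t^2|u-x_w|^2/4$ on $S_q$.*
2. *Every exposed $w$ of depth $m$ has $|\xi_w(u)-\xi_w(c_m(u))|\le1/n$ on $S_1$.*
3. *At every center $x$ of depth $m$, some child of $v$ has $\xi_w(x)\ge-L+1$.*
4. *Every unexposed child $w$ of $v$ has $\xi_w+G_w/a_m\le qn$ on $S_q$, and $\xi_w+G_w/a_m\le-L+1/2$ on $S_1$.*

**Proof:** For parts 1, 2 and 4, condition on the final record of an experiment that was not aborted. This fixes the sets $S_q$, and (R) applies.

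1. Put $r=t|u-x_w|$ and $Z=z_w-P_mz_w$. By (2) and $A_m$,
$$\xi_w(u)\le n+(nr-r^2/8)+(t\langle Z,u-x_w\rangle-r^2/8)-r^2/4 .$$
The first bracket is at most $2n^2$. By Lemma 1(2), the second is at most $qn$ throughout $S_q$, except with probability $e^{-qn/C}$.

2. With $c=c_m(u)$, the difference is at most $4\delta_mt(n+2n_0^2t)+t\omega(c,4\delta_m)$. The first term is below $1/(2n)$. By Lemma 1(1) with $s=tn^2$, so is the second, except with probability $2e^{-n/2}$.

3. The children of $v$ are independent of everything observed before $v$ is exposed. Extend the successive orthonormal directions of $E_m$ to $n$ directions. By (F2), in these coordinates the children form a Poisson process with intensity $\nu_t$ on $\mathbb R^n$.

   Take a net of $B(0,n_0^2)\subset\mathbb R^n$ with mesh $1/(tn)$ and at most $(3tn^2)^n$ points. At a net point $x$, nodes with $y_x\ge-L+2$ and $|z_x|\le n/2$ have intensity at least $n^2/15$. By (2), such a node is at least $-L+1$ on $B(x,1/(tn))$. So part 3 fails for $v$ with probability at most $(3tn^2)^ne^{-n^2/15}\le e^{-n}$.

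4. For $S=S_q$, Lemma 1(3) gives $\mu_m\le Ca_mq\log n$. By (R) and Lemma 2, the first bound fails with probability at most $e^{-qn/2}$.

   For the second bound, fix a center $c$ of depth $m$. By (8), an unexposed child has $y_c<-L+0.1$. At points with $c_m(u)=c$ we have $\xi_w+G_w/a_m\le y_c+\Omega$, where
$$\Omega=t\omega(c,4\delta_m)+\sup\nolimits_{S_1}G_w/a_m$$
and $\omega$ is formed with $Z=z_c$. Under the unrestricted intensity, $\Omega$ is independent of $y_c$, and Lemmas 1 and 2 give $Ee^{n\Omega}\le8$. Offending children therefore have intensity at most
$$E[e^{L+\Omega};\,\Omega>0.4]\le8n^2e^{-0.4(n-1)}.$$

Summing these bounds over $q$ and over the at most $n^5$ pairs of a node and a center proves the lemma. ■

**Proof of Theorem 1:** The properties in Lemma 5 depend on the labeled points, the nodes of depth at most $m$, and the subtrees of unexposed nodes of depth $m$. Experiments $m,\dots,D$ never inspect those subtrees. By Lemmas 4 and 5, experiment $D$ is therefore not aborted and has these properties at every depth, except with probability $\sum_{m\ge0}(m+2)n_m^{-1/2}$. Adding the cost of (6) gives at most $\eta$ when $n_0$ is large.

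On this event we prove three claims for exposed $v$ of depth $m-1$, by downward induction:

- $G_v\le2q/n_m$ on $S_q$;
- $G_v\ge-2/n_m$ on $S_1$;
- for $u\in S_1$, the supremum $G_v(u)$ is attained on a chain in which each $v_i$ is exposed at $c_i(u)$.

The first claim follows from Lemma 5(1), Lemma 5(4) and the induction hypothesis, since $a_mn_m^3=1/n_m$.

For the other two, fix $u\in S_1$ and compare the numbers $\xi_w(u)+G_w(u)/a_m$ over the children $w$ of $v$. An exposed child has $|G_w(u)|/a_m\le0.1$ by induction. The child supplied by Lemma 5(3) is exposed at $c_m(u)$, and its number is at least $-L_m+0.8$. A child that is exposed, but not at $c_m(u)$, has number at most $-L_m+0.3$, by (8) and Lemma 5(2). An unexposed child has number at most $-L_m+0.5$. This proves both claims.

By (7), every answer in experiment $D$ equals the true value $H(u)$. The experiment thus coincides with the true game.

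Part 2 of the theorem follows from Lemma 5(1) for the root and $G_{\rm root}\le2q/n_1$. For part 1, note that $|c_0(u)|\le5\delta_0$ and $c_0(u)\in E_0$. Condition $A_0$ gives $\xi_{\rm root}(c_0(u))\ge y-1/n_0$. Lemma 5(2) and $G_{\rm root}\ge-2/n_1$ complete the proof. ■

## 5. Passing All Levels

Consider a randomized method that evaluates $\Psi$ at adaptively chosen *queries* $u_1,\dots,u_N$. Let $U_j$ be the set of queries that pass every level above $j$. For $j\ge l$, it contains all queries.

**THEOREM 2** *Some query passes all $l$ levels with probability at most $2Ne^{-\eta(1-12\eta)l}\le2e^{-\eta^2l}$.*

**Proof:** We place masses on the queries and show that their expected total shrinks from each level to the next coarser one.

*Step 1: masses.* Let $M_{l+1}(i)=1$ for all $i$. For $j=l,\dots,1$, process the queries in order. First set $M_j(i)=\kappa M_{j+1}(i)$. If $u_i\in U_{j-1}$ and the inequality
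$$\sum_{i'\le i}\frac{M_j(i')}{1+\rho^j|u_i-u_{i'}|}\ge1-\kappa\tag{9}$$
fails, add one to $M_j(i)$ and call $u_i$ *marked* at level $j$. Then (9) holds for every $u_i\in U_{j-1}$ and every $j\le l+1$.

Write $|M_j|$ for the total mass. If $U_0$ is nonempty, then $|M_1|\ge1/2$. It therefore suffices to prove
$$E|M_j|\le e^{-\eta(1-12\eta)}E|M_{j+1}|.\tag{10}$$

Fix $j$. For the rest of the proof, distances are measured in the unit $\rho^{-j}$, and "mass" refers to $M_{j+1}$. These masses depend only on the queries and on the levels above $j$. Put
$$\psi_i(x)=\sum_{i'\le i}\frac{M_{j+1}(i')}{1+|x-u_{i'}|},$$
and call $x$ *light* at time $i$ if $\psi_i(x)\le2/\kappa$. The function $\psi_i$ increases with $i$ and satisfies $\psi_i(x')\le(1+|x-x'|)\psi_i(x)$. A marked query has $\psi_i(u_i)<1/\kappa$, and two marked queries are more than $\kappa$ apart.

*Step 2: sparsity near a light point.* Let $x$ be light at time $i$, and let $s\ge1$ be an integer. Let $Q_s$ be the set of queries up to time $i$ that lie in $U_{j+s-1}\cap B(x,s)$. We claim:

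(a) every $u\in Q_s$ has mass at least $(1-2\kappa)\kappa^{s-1}$ within distance $\rho^{-s/2}$, counting only queries up to time $i$;

(b) $Q_s$ contains at most $J^s$ points whose mutual distances exceed $2\rho^{-s/2}$.

If $j+s>l+1$, the mass of $u$ itself gives (a). Otherwise, (9) at level $j+s$ and $M_{j+1}\ge\kappa^{s-1}M_{j+s}$ give
$$\sum_{i'\le i}\frac{M_{j+1}(i')}{1+\rho^s|u-u_{i'}|}\ge(1-\kappa)\kappa^{s-1}.$$
When $|u-u_{i'}|>\rho^{-s/2}$, we have
$$\frac{1+|x-u_{i'}|}{1+\rho^s|u-u_{i'}|}\le(s+2)\rho^{-s/2}.$$
By lightness and (4), these terms contribute at most $\kappa^s$ to the sum. This proves (a).

For separated points the balls in (a) are disjoint, and each contributes at least $\kappa^{s-1}/(2s+4)$ to $\psi_i(x)$. Their number is at most $4(s+2)\kappa^{-s}\le J^s$, which proves (b).

*Step 3: trials.* Call $u_i$ a *trial* if it lies in $U_j$, is light at time $i$, and has no earlier query of $U_j$ within distance $d$. A trial $x$ is *blocked* if, as long as $x$ remains light, no query within $2\rho^{-1/2}$ of $x$ lies in $U_{j-1}$. Let $\mathsf M$, $\mathsf T$ and $\mathsf B$ be the numbers of marked queries, trials and blocked trials. We claim that
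$$\mathsf T\ge\mathsf M,\qquad(1-2\kappa)(\mathsf M+\mathsf B)\le|M_{j+1}|.\tag{11}$$

Start from a marked query and repeatedly move to the earliest query of $U_j$ within distance $d$, until no move is possible. Nonconsecutive points of this path are more than $d$ apart. By (b) with $s=1$, the path has fewer than $2J$ moves. It therefore ends within $2Jd=\kappa/2$ of its start, at a light point, and that point is a trial. Different marked queries lead to different trials, which gives the first inequality.

Suppose a marked query is within $2\rho^{-1/2}$ of a trial $x$. It is not earlier than $x$, and $x$ is still light when it is made, so $x$ is not blocked. Thus the marked queries and blocked trials are all more than $2\rho^{-1/2}$ apart. Applying (a) with $s=1$ at each of them gives the second inequality.

*Step 4: a trial is blocked with conditional probability at least $\eta(1-7\eta)$.* Condition on the method's randomness and on all levels other than $j$. Call a level-$j$ tree *visible* at a query $u$ in either of two cases:

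- $u\in U_j$ and the value of the tree is positive;
- the highest level failed by $u$ is $j'>j$ and the value of the tree exceeds $\eta W^{j'-j}$.

Invisible trees do not affect $\Psi(u)$. Condition also on the trees visible at $u_1,\dots,u_{i-1}$. This determines $x=u_i$ and whether it is a trial. Suppose it is. By (F1), the remaining trees form a Poisson process restricted to trees invisible at all earlier queries.

Give a query $u$ the least label $q$ for which $u\in U_{j+q-1}$ and $|u-x|\le qd$. Represent $u$ in the game of Section 4 by the point $\Delta(u-x)$. While $x$ is light, rule (S) holds by (b) and (4). All queries before $x$ have label at least 2.

Theorem 1(2) implies that the tree is invisible at every query with label $q\ge2$. Indeed, one of two cases occurs.

- If $|u-x|>(q-1)d$, the value is at most $2qn_0^3-(q-1)^2n_0^4/4\le0$.
- Otherwise $u$ fails a level $j'\ge j+q-1$, and the value is at most $2qn_0^3\le\eta W^{q-1}$.

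Call a tree a *candidate* if its root takes a value in $[2\eta,n_0]$ at $x$. Candidates have intensity at least $\eta(1-3\eta)$. Given that value, a candidate has the law assumed in Theorem 1. Applying the theorem to the fixed earlier queries shows that the candidates invisible so far have intensity at least $\eta(1-4\eta)$.

If such a candidate exists, choose one uniformly and condition on all other trees. The chosen tree has the law of a candidate conditioned on invisibility at the earlier queries.

Now let a player name $x$ and the earlier queries, and then continue the method for as long as $x$ stays light. At label 1, the player computes $\Psi$ from the other trees and the answer received. At higher labels, the player ignores the chosen tree.

For an unconditioned candidate, the event of Theorem 1 has probability at least $1-\eta$ and implies invisibility at the earlier queries. So it has probability at least $1-\eta$ for the chosen tree too. On this event the simulated run is the true run. By Theorem 1(1) and (4), each of its queries in $U_j$ within $2\rho^{-1/2}$ of $x$ has $h_j\ge2\eta-3/n_0>\eta$. Hence $x$ is blocked with probability at least
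$$(1-e^{-\eta(1-4\eta)})(1-\eta)\ge\eta(1-7\eta).$$

*Step 5: conclusion.* Summing over $i$ gives $E\mathsf B\ge\eta(1-7\eta)E\mathsf T$. Since $|M_j|=\kappa|M_{j+1}|+\mathsf M$, inequality (11) yields
$$\frac{E|M_j|}{E|M_{j+1}|}\le\kappa+\frac1{(1-2\kappa)(1+\eta-7\eta^2)}\le1-\eta+12\eta^2 .$$
This proves (10). ■

## 6. Dimension and Low Probability

**THEOREM 3** *For every $\varepsilon\in(0,1)$ there are $c>0$ and $k_0$ with the following property. Let $k\ge k_0$ and $p\le1/k_0$. Suppose a randomized adaptive method, using only values of $V$, solves the integration task or the sampling task of Section 1 for every convex $V:\mathbb R^k\to\mathbb R$ with*
$$B(0,1)\subset\{V\le0\}\subset B(0,\sqrt k),\qquad\gamma\{V\le0\}\ge p.$$
*Then in the worst case it makes at least $\min\{k^c,p^{-(1-\varepsilon)}\}$ evaluations.*

**Proof:** Take $\eta\le\varepsilon/20$. Let $l$ be the largest integer with $e^{C_1l}\le k$ and $c_0e^{-\eta(1+\eta)l}\ge p$. For some $c'=c'(\eta)>0$,
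$$N\ge c'\min\{k^{\eta(1-13\eta)/C_1},\ p^{-(1-14\eta)}\}.$$
For suitable $c$ and $k_0$, this exceeds the stated bound. Suppose the method always makes fewer than $N$ evaluations. By Lemma 3, with probability at least $0.95$ both $V_0$ and $V_{12}$ are admissible and $\gamma(K_0)>100\gamma(K_{12})$.

1. *Integration.* Run the method on $V_0$ and on $V_{12}$ with the same randomness. On the event of Lemma 3, both outputs are correct with conditional probability at least $1/3$, and then they differ. But the two runs coincide unless the run on $V_0$ evaluates a point $x$ for which $x/\sqrt k$ passes all levels. For large $l$ this contradicts Theorem 2.

2. *Sampling.* Run the method on $V_0$ and treat its output $x$ as one more query. On the event of Lemma 3, $x\in K_0\setminus K_{12}$ with conditional probability at least $0.49$. Such a point has $\Psi(x/\sqrt k)\le Y(x)<12$, so $x/\sqrt k$ passes all levels. This again contradicts Theorem 2. ■

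Theorem 3 and the upper bounds quoted in Section 1 give (1). Thus $\log N(k,p)$ lies between two constant multiples of $\log\min\{k,1/p\}$ once that minimum is large.

**REMARK 1** If $k\ge p^{-1/c}$, then $p^{-(1-\varepsilon)}\le N(k,p)\le C/p$. So in dimension polynomial in $1/p$, resampling from a single independent pool is optimal in the worst case up to a factor $O(p^{-\varepsilon})$, even among iterative methods that exploit convexity.

**REMARK 2** Take $p=1/k$. Subset simulation and nested sampling then need only $O(\log k)$ contours, and all of them can be taken convex. Yet every implementation based on values of $V$ needs $k^{\Omega(1)}$ evaluations on some such event. No choice of Markov kernel gives a general cost bound $k^{o(1)}(\log(1/p))^{O(1)}$.

**REMARK 3** Regard $\gamma$ as a prior and the indicator of $K$ as a log-concave likelihood. The Kullback–Leibler divergence of the posterior from the prior is $\log(1/\gamma(K))$. Hence posterior sampling can require a power of $k$ likelihood evaluations even when this divergence is at most $\log k$.

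## 7. Discussions and Conclusions

For convex events given by a black box, neither dimension nor low probability alone determines the cost. A method can avoid paying polynomially for either one, but not for both. The worst-case cost is polynomially equivalent to the smaller of $k$ and $1/p$.

The result has three limits. First, the exponent of $1/p$ is sharp up to $\varepsilon$, but the exponent of $k$ is tiny, and we do not know its best value. Second, the proof uses only function values, and it does not cover methods that receive gradients or separating hyperplanes. Third, the bodies are highly irregular, so the theorem says nothing about an explicitly given orthant such as the one in Example 7 of Fu and Wang (2002). It does show that a guarantee which is cheap in both $k$ and $1/p$ must rest on more than convexity and function values.

## References

S.-K. Au and J. L. Beck, "Estimation of small failure probabilities in high dimensions by subset simulation," *Probabilistic Engineering Mechanics* vol. 16 pp. 263–277, 2001.

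S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities*, Oxford University Press: Oxford, 2013.

G. Calinescu, H. Karloff, and Y. Rabani, "Approximation algorithms for the 0-extension problem," *SIAM Journal on Computing* vol. 34 pp. 358–372, 2005.

S. Chewi, J. de Dios Pont, J. Li, C. Lu, and S. Narayanan, "Query lower bounds for log-concave sampling," *Journal of the ACM* vol. 71, 2024.

B. Cousins and S. Vempala, "Gaussian cooling and $O^*(n^3)$ algorithms for volume and Gaussian volume," *SIAM Journal on Computing* vol. 47 pp. 1237–1273, 2018. Theorem numbers refer to arXiv:1409.6011.

J. C. Fu and L. Wang, "A random-discretization based Monte Carlo sampling method and its applications," *Methodology and Computing in Applied Probability* vol. 4 pp. 5–25, 2002.

M. Hairer, A. M. Stuart, and S. J. Vollmer, "Spectral gaps for a Metropolis–Hastings algorithm in infinite dimensions," *Annals of Applied Probability* vol. 24 pp. 2455–2490, 2014.

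P. Mathé and E. Novak, "Simple Monte Carlo and the Metropolis algorithm," *Journal of Complexity* vol. 23 pp. 673–696, 2007.

F. Nazarov, "On the maximal perimeter of a convex set in $\mathbb R^n$ with respect to a Gaussian measure," in *Geometric Aspects of Functional Analysis*, Lecture Notes in Mathematics 1807, Springer: Berlin, pp. 169–187, 2003.

A. S. Nemirovsky and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley: New York, 1983.

OpenAI, "Subpolynomial query complexity for well-conditioned log-concave sampling," preprint, github.com/openai/math, 2026.

L. Rademacher and S. Vempala, "Dispersion of mass and the complexity of randomized geometric algorithms," *Advances in Mathematics* vol. 219 pp. 1037–1069, 2008.

D. Ruelle, "A mathematical reformulation of Derrida's REM and GREM," *Communications in Mathematical Physics* vol. 108 pp. 225–239, 1987.

J. Skilling, "Nested sampling for general Bayesian computation," *Bayesian Analysis* vol. 1 pp. 833–859, 2006.

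R. L. Smith, "Max-stable processes and spatial extremes," manuscript, University of Surrey, 1990.

S. S. Vempala, "A nearly quadratic lower bound for linear optimization over convex bodies in the membership oracle model," arXiv:2609.30215, 2026.
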